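# Consistency of Listwise Learning to Rank: A Proof from One Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Xia et al. (2008) that order sensitive losses are consistent for order preserving distributions. For a given pair of objects, we split the expected loss into a part that is symmetric in their scores and a positive combination of losses whose labels all order the pair correctly. This one split excludes both inverted and tied scores. The theorem is false as printed, because it omits a symmetry assumption and regularity assumptions. We state these, show that none can be dropped, and verify them for the likelihood, cosine, and cross entropy losses.

## 1. Introduction

Listwise methods for learning to rank assign scores to objects and then sort them. The scores are trained with a surrogate loss, so it is natural to ask whether minimizing that loss recovers the best permutation.

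Theorem 5 of Xia et al. (2008) answers yes when the loss is *order sensitive* and the distribution of permutations is *order preserving*. The theorem comes with a proof sketch, and its hypotheses are asserted without proof for three losses. In this paper we look for the simplest complete argument.

First, we settle the statement. Read literally, the theorem has counterexamples with two objects, so its printed form cannot be proved. To conclude that every minimizer ranks correctly, one needs a loss that ignores the names of the objects and a domain in which ties can be broken. To obtain the strict gap between infima in the formal definition of consistency, one also needs a compactness condition.

Second, we prove the theorem with these assumptions made explicit. The proof takes three short paragraphs and uses no lemma or outside result. It covers any number of objects, non-convex losses, and distributions with zero entries.

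Third, we use the same decomposition to verify all the hypotheses for the three losses. Thus the correction costs none of the original applications.

Section 2 reviews earlier proofs and Section 3 fixes notation. Section 4 contains the proof and the case studies. Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Related Work

The standard argument comes from multiclass classification (Zhang, 2004, Theorem 5): an exchange of scores rules out inversions, and a first derivative test rules out ties. Xia et al. (2008) sketch the exchange step for permutations. The closest earlier proof is that of Xia, Liu and Li (2009), who carry out both steps for top-$k$ ranking, which includes full permutations, and assume symmetry of the loss.

We keep these two ways of improving a score vector. Our simplification is to replace the separate calculations that justify them by a single decomposition. It is the familiar split of two distributions into a common part and an excess, as used in maximal coupling (Lindvall, 1992).

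Wang and Scott (2023) show, for classification, that correct behavior at finite minimizers does not settle consistency, because minimizing sequences can diverge. Assumption (C) below addresses the same issue in ranking.

## 3. Listwise Approach

Fix $n\ge2$ objects and let $Y$ be the set of their permutations. We write $y(k)$ for the object at position $k$, and $Y_{a,b}$ for the set of permutations that put $a$ before $b$. The swap $\tau=\tau_{ab}$ acts on permutations by exchanging the objects $a$ and $b$. It acts on score vectors by exchanging the coordinates $g_a$ and $g_b$.

Scores range over a nonempty set $\Omega\subset\mathbb R^n$. The permutation $\mathrm{sort}(g)$ lists the objects by decreasing score, with any rule for ties. For a distribution $p$ on $Y$ and a loss $\phi$, the expected surrogate loss is

$$Q(g)=\sum_{y\in Y}p_y\,\phi_y(g).\tag{1}$$

We write $\partial_a$ for $\partial/\partial g_a$ and $e_a$ for the $a$-th unit vector.

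## 4. Theoretical Analysis

### 4.1. Properties of Loss Function

The first three definitions follow Xia et al. (2008).

**Definition 1.** Let $p$ have a unique most probable permutation $y^*$. The loss is *consistent* at $p$ if

$$\inf_{g\in\Omega}Q(g)<\inf_{g\in\Omega,\ \mathrm{sort}(g)\ne y^*}Q(g).\tag{2}$$

**Definition 2.** The distribution $p$ is *order preserving* for $(a,b)$ if $p_y>p_{\tau y}$ for all $y\in Y_{a,b}$.

**Definition 3.** A non-negative differentiable loss is *order sensitive* on $\Omega$ if the following hold for all $g\in\Omega$ and $a\neq b$.

1. If $g_a<g_b$, then $\phi_y(g)\ge\phi_{\tau y}(g)$ for all $y\in Y_{a,b}$, strictly for at least one.
2. If $g_a=g_b$, then the numbers $(\partial_a-\partial_b)\phi_y(g)$, $y\in Y_{a,b}$, are all $\le0$ or all $\ge0$, and are not all zero.

The original phrases condition 1 through positions and leaves the scope of "at least one" open. We read it for each pair of objects, as the original exchange step requires. Section 5.2 shows that the theorem fails if it is read for each pair of positions.

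**Definition 4.** The pair $(\phi,\Omega)$ is *admissible* if the following hold for all $g\in\Omega$ and $a\ne b$.

- **(A)** $\tau g\in\Omega$, and $\phi_y(\tau g)=\phi_{\tau y}(g)$ for all $y$.
- **(B)** If $g_a=g_b$, then $g+t(e_a-e_b)\in\Omega$ for all sufficiently small $|t|$.

On a permutation invariant domain, (A) holds whenever $\phi_y(g)$ is a fixed function of $(g_{y(1)},\dots,g_{y(n)})$. Condition (B) holds on every open set and on the hyperplane $\sum_a g_a=0$.

### 4.2. Consistency

**Theorem 5.** *Let $(\phi,\Omega)$ be admissible and let $\phi$ be order sensitive on $\Omega$. Let $y^*=(j_1,\dots,j_n)$, and let $p$ be order preserving for each of the pairs $(j_1,j_2),\dots,(j_{n-1},j_n)$, which we call links. Put*

$$W=\{g\in\Omega:\ g_a\le g_b\text{ for some link }(a,b)\}.$$

*Then $y^*$ is the unique most probable permutation, and no point of $W$ minimizes $Q$ over $\Omega$. Hence every minimizer of $Q$ sorts to $y^*$. Moreover, (2) holds provided that*

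- **(C)** *the infimum of $Q$ over $W$ is attained.*

**Proof.** A permutation that reverses a link becomes more probable when that pair is swapped. Only $y^*$ reverses no link, so it is the unique most probable permutation.

Take $g\in W$ and a link $(a,b)$ with $g_a\le g_b$. Pairing each $y\in Y_{a,b}$ with $\tau y$ gives

$$Q=\underbrace{\sum_{y\in Y_{a,b}}p_{\tau y}\,(\phi_y+\phi_{\tau y})}_{S}\;+\;\underbrace{\sum_{y\in Y_{a,b}}(p_y-p_{\tau y})\,\phi_y}_{T}.\tag{3}$$

The function $S$ is $\tau$-invariant by (A), and the coefficients in $T$ are positive.

- If $g_a<g_b$, passing to $\tau g$ leaves $S$ unchanged and strictly lowers $T$, by (A) and condition 1.
- If $g_a=g_b$, move along $g+t(e_a-e_b)$, as (B) allows. Here $S$ is even in $t$, while $T$ has nonzero derivative at $t=0$ by condition 2. So $Q$ has nonzero derivative there.

In neither case does $g$ minimize $Q$.

Every vector in $\Omega\setminus W$ sorts to $y^*$, so every minimizer does. Under (C),

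$$\inf_\Omega Q<\min_WQ\le\inf_{g\in\Omega,\ \mathrm{sort}(g)\ne y^*}Q(g).\qquad\blacksquare$$

For comparison, the standard argument derives one summation identity for $Q(g)-Q(\tau g)$. It then derives a second for the partial derivatives at a tied minimizer, by differentiating the symmetry relation and re-indexing the sum again. In (3), the terms are grouped once, before any exchange or differentiation, and both cases are read directly from Definition 3. Two cases remain, one for each condition of that definition. Section 5.1 shows that any proof must use both conditions.

The proof also gives an exact criterion when (C) is not assumed:

*Inequality (2) holds if and only if it holds after some compact set $K\subset\Omega$ is removed from the range of its right-hand infimum.*

For necessity, take $K=\emptyset$. For sufficiency, note that $K\cap W$ is empty or is a compact set on which $Q$ has a minimum greater than $\inf_\Omega Q$.

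### 4.3. Case Studies

**Proposition 6.** *The likelihood and cross entropy losses on $\mathbb R^n$, and the cosine loss on $\mathbb R^n\setminus\{0\}$, satisfy (2) for every $p$ as in Theorem 5.*

The cosine and cross entropy losses use a target vector $\psi_y$. As with the mapping functions tested by Xia et al. (2008), it gives object $y(k)$ the score $c_k$, for fixed numbers $c_1>\dots>c_n$.

We check the hypotheses of Theorem 5. All three losses are fixed functions of $(g_{y(1)},\dots,g_{y(n)})$ on open, permutation invariant domains, so they are admissible. They are also non-negative and smooth.

Say that a smooth function $F$ *favors $a$ over $b$* if $F(g)>F(\tau g)$ when $g_a<g_b$, and $(\partial_a-\partial_b)F(g)<0$ when $g_a=g_b$. This property survives positive combinations and the addition of smooth $\tau$-invariant functions. For order sensitivity, it suffices to show that $\phi_y$ favors $a$ over $b$ whenever $a=y(r)$ and $b=y(s)$ with $r<s$. We verify this and (C) for each loss.

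#### 4.3.1. Likelihood Loss

The loss is

$$L_y(g)=\sum_{k=1}^n\Big(\log\sum_{l\ge k}e^{g_{y(l)}}-g_{y(k)}\Big).\tag{4}$$

The sum of the scores is $\tau$-invariant, and so are the logarithms with $k\le r$ or $k>s$. Each logarithm with $r<k\le s$ omits $g_a$ and has positive derivative in $g_b$, so it favors $a$ over $b$. Hence $L_y$ does too.

For (C), let $\rho(g)=\max_i g_i-\min_i g_i$. If $y$ lists the objects by increasing score, then $L_y(g)\ge\rho(g)$, since the first summand of (4) is at least $\rho(g)$ and the others are non-negative. For $g\in W$, such a $y$ can be chosen in $Y_{a,b}$ for some link $(a,b)$, and then $p_y>p_{\tau y}\ge0$. Thus $Q\ge\delta\rho$ on $W$, where $\delta$ is the least positive entry of $p$.

Adding a constant to all scores changes neither $Q$ nor $W$, so we may restrict to the closed set $W\cap\{\min_i g_i=0\}$. There the sublevel sets of $Q$ are compact, which gives (C).

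#### 4.3.2. Cosine Loss

The loss is

$$\phi_y(g)=\frac12-\frac{\psi_y^{T}g}{2\|c\|\,\|g\|}.$$

Since $c_rg_a+c_sg_b=c_r(g_a+g_b)-(c_r-c_s)g_b$, it is a $\tau$-invariant function plus a positive multiple of $g_b/\|g\|$. The latter favors $a$ over $b$, because the norm is $\tau$-invariant.

Positive scaling changes neither $Q$ nor $W$, and $W$ meets the unit sphere in a compact set. This gives (C).

#### 4.3.3. Cross Entropy Loss

With $q_\pi=\exp(-L_\pi(\psi_y))$, the loss is the Kullback–Leibler divergence

$$\phi_y(g)=\sum_{\pi\in Y}q_\pi\log q_\pi+\sum_{\pi\in Y}q_\pi L_\pi(g).$$

The vector $\tau\psi_y$ scores $a$ below $b$. For $\pi\in Y_{a,b}$, Section 4.3.1 therefore gives $L_{\tau\pi}(\psi_y)=L_\pi(\tau\psi_y)>L_\pi(\psi_y)$, that is, $q_\pi>q_{\tau\pi}$. Applying (3) to $q$ and $L$ writes $\phi_y$ as a $\tau$-invariant function plus a positive combination of the $L_\pi$ with $\pi\in Y_{a,b}$. So $\phi_y$ favors $a$ over $b$.

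Finally, $Q$ is a constant plus a combination of all the $L_\pi$ with positive weights. Hence $Q\ge\text{const}+\delta\rho$ for some $\delta>0$, and (C) follows as in Section 4.3.1. This proves Proposition 6. ∎

## 5. Counterexamples

### 5.1. Dropping an Assumption

Take $n=2$, $p_{(1,2)}=1$ and $d=g_1-g_2$. Then $p$ is order preserving for $(1,2)$, and $Q=\phi_{(1,2)}$. Condition 1 says that $\phi_{(1,2)}-\phi_{(2,1)}$ has the sign of $-d$ when $d\neq0$. Condition 2 says that neither loss has zero derivative along $e_1-e_2$ at a tie.

Each row of Table 1 violates the assumption named and satisfies the other four. In each row the two infima in (2) are equal, so consistency fails.

*Table 1. No assumption can be dropped.*

| Dropped | $\Omega$ | $\phi_{(1,2)}$ | $\phi_{(2,1)}$ | Both infima |
|---|---|---|---|---|
| (A) | $\mathbb R^2$ | $(d+1)^2+3$ | $(d+2)^2$ | 3 |
| (B) | $[0,1]^2$ | $e^{g_2}$ | $e^{g_1}$ | 1 |
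| (C) | $\mathbb R^2$ | $(d-1)^2e^{-d^2}$ | $(d+1)^2e^{-d^2}$ | 0 |
| Condition 1 | $\mathbb R^2$ | $(d+1)^2$ | $(d-1)^2$ | 0 |
| Condition 2 | $\mathbb R^2$ | $d^2e^{-d}$ | $d^2e^{d}$ | 0 |

The first three rows satisfy all the printed hypotheses of Theorem 5 of Xia et al. (2008), under either reading of condition 1. In the third row, $Q$ has minimizers and all of them rank correctly. So the existence of a minimizer over $\Omega$ cannot replace (C). Convexity cannot replace it either: the loss in the second row, taken on $\mathbb R^2$, has both infima equal to $0$ for every order preserving $p$.

### 5.2. Strictness by Positions

Suppose that condition 1 required, for each non-constant $g$, only one strict inequality per pair of positions. Take $\Omega=\mathbb R^3$ and $p_y\propto2^{-\mathrm{inv}(y)}$, where $\mathrm{inv}$ counts inversions. This $p$ is order preserving for $(1,2)$ and $(2,3)$. The expected positions of the objects are $(m_1,m_2,m_3)=(11/7,\,2,\,17/7)$.

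Let $u:\mathbb R\to[0,1]$ be smooth and non-decreasing, with $u(0)=0$ and $u(1)=1$. Let $h(g)=\prod_v\|g-v\|^2$, where $v$ runs over the six rearrangements of $(2,1,0)$. Define

$$\phi_y(g)=2+\sum_{k=1}^3\big(k-\tfrac94\big)\,u(g_{y(k)})+h(g)L_y(g).$$

This loss is non-negative and admissible. The middle sum satisfies the weak forms of the two inequalities that define favoring. Where $h>0$, which includes all ties, the last term makes them strict. Where $h=0$, any positions $i<j$ give a strict inequality when the object with score $0$ is at position $i$. So the positional conditions hold.

However,

$$Q(g)=2+\sum_a\big(m_a-\tfrac94\big)u(g_a)+h(g)\sum_yp_yL_y(g).$$

The three coefficients $m_a-\frac94$ have signs $-,-,+$. Hence $g=(1,2,0)$ minimizes $Q$, and it sorts to $(2,1,3)\ne y^*$. Thus (C) holds and (2) fails.

## 6. Conclusion

The consistency theorem for listwise ranking reduces to decomposition (3). Once the symmetric part of the expected loss is set aside, order sensitivity applies term by term. For admissible losses, this shows that every minimizer ranks correctly. The strict gap can then fail only along wrongly sorted minimizing sequences that leave every compact subset of the domain, and no such sequence exists for the likelihood, cosine, or cross entropy loss.
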